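# Exact and Rate-Optimal Tests of the Repeated Measurements Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang (2022) give a second identity for the latent distributions in Kotlarski's model of two measurements with independent errors. Its agreement with the classical identity is an overidentifying restriction, which raises the question of how the model can be tested. This paper shows that the model forces certain sums, formed across three sampled units, to be exchangeable. This yields a test with exact size in finite samples, whatever the latent distributions. Among alternatives with a density and a non-vanishing characteristic function, the test is consistent against every one that any exact test can detect. Inverting it gives an exact confidence set for a nonzero slope in the errors-in-variables regression with independent errors and no instruments. On compact sets of nonzero slopes, this set shrinks at rate $n^{-1/2}$ if the latent regressor is not normal and its measurement has a moment of some positive order. Finally, for bounded, compactly supported alternative densities of Sobolev smoothness $s>1/2$, the minimax separation rate in total variation is shown to be $n^{-s/(2s+1)}$, as for a simple null hypothesis. For $s\le2$ the null is unrestricted. For $s>2$ its observable density is assumed to lie in the same class as the alternatives.

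**Keywords:** Kotlarski's identity; specification test; errors in variables; exact inference; minimax rate.

**JEL codes:** C12, C14, C21.

## 1 Introduction

When a variable is measured twice with error, it is common to assume that the variable and the two errors are mutually independent. Kotlarski (1967) showed that all three distributions are then identified up to location, provided their characteristic functions have no zeros. This result supports empirical work on earnings dynamics (Bonhomme and Robin 2010) and auctions (Krasnokutskaya 2011), among other topics.

The statistical theory has concentrated on estimation, taking the model as given. Convergence rates are derived by Li and Vuong (1998), Comte and Kappus (2015), Kurisu and Otsu (2022) and Capitao-Miniconi, Gassiat, and Lehéricy (2024), and confidence bands by Kato, Sasaki, and Ura (2021). Chen and Zhang (2022) (CZ, hereafter) sharpen the rates for the Li–Vuong estimators. They also obtain different estimators of the same objects by letting an error play the part of the latent variable. The two sets of estimators need not have the same limits when independence fails, so independence has testable content.

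Using that content appears difficult. The null hypothesis contains three unknown distributions, and their estimation is ill-posed. The latent variables cannot be recovered from the data, so there are no residuals to permute. Moreover, the two identities can agree when the model is false (Remark 1).

This paper makes three contributions. First, it finds a symmetry of the observed data that holds for all latent distributions. The resulting test has exact size without moment, smoothness or non-vanishing conditions. For an alternative with a density and a non-vanishing characteristic function there is a dichotomy: either this test is consistent, or every exact test has power equal to its size at every sample size.

Second, the test is inverted to obtain an exact confidence set for a nonzero slope in the errors-in-variables model of Reiersøl (1950), with independent errors of unknown distributions. Coverage is exact even when the slope is not identified. If the latent regressor is not normal and a weak moment condition holds, the set shrinks at the parametric rate on compact sets of nonzero slopes.

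Third, the minimax separation rate for testing the model is determined for bounded, compactly supported densities of smoothness $s>1/2$. It is $n^{-s/(2s+1)}$, with no logarithmic factor and no dependence on the decay of the latent characteristic functions. For $s\le 2$ this rate is attained by a test whose level is controlled over the entire model.

Several earlier results are close to these. Restrictions on cross-cumulants go back to Geary (1942), and finitely many moment restrictions can be tested asymptotically (Erickson and Whited 2002). The corresponding restrictions on second derivatives of the log characteristic function are used by Bonhomme and Robin (2010) and Ben-Moshe (2021). Eliminating unknown functions by differencing is classical in characterization theory (Kagan, Linnik, and Rao 1973), and the six-point configuration used below is the Thomsen figure of web geometry. The new step is to read that configuration as an invariance of the sample.

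For the slope, Bickel and Ritov (1987) treat normal errors, and Gleser and Hwang (1987) show that valid confidence sets must sometimes be unbounded. Test inversion follows Anderson and Rubin (1949). Drautzburg and Wright (2023) invert tests of independence in models where the shocks can be recovered from the data. For the minimax problem, the benchmark is the rate for a simple null (Ingster 1987; Arias-Castro, Pelletier, and Saligrama 2018). The principle that a composite null of small dimension need not be harder to test appears in Acharya, Daskalakis, and Kamath (2015). To my knowledge, neither a nontrivial exact test nor a minimax testing rate was previously available for Kotlarski's model.

Section 2 introduces the models and the tests, and Section 3 states the results. Section 4 explains them informally, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Models and The Tests

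Let $\mathbf Y_j=(Y_{j1},Y_{j2})$, $j=1,\dots,n$, be i.i.d. copies of $(Y_1,Y_2)$, with law $P$ and characteristic function $\psi(u,v)=\mathbb E[e^{\mathrm iuY_1+\mathrm ivY_2}]$. The hypothesis to be tested is the following.

**Assumption 1.** *There are mutually independent random variables $X,\epsilon_1,\epsilon_2$ such that*
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2. \tag{1}$$

Let $\mathcal K$ be the set of laws that satisfy Assumption 1. Let $\mathcal K_=$ be the subset for which $\epsilon_1$ and $\epsilon_2$ can be taken to have the same law. For $P\in\mathcal K$,
$$\psi(u,v)=\varphi_X(u+v)\varphi_1(u)\varphi_2(v), \tag{2}$$
where $\varphi_X,\varphi_1,\varphi_2$ are the latent characteristic functions. CZ work in $\mathcal K_=$, with finite means, centered errors and non-vanishing characteristic functions. Kotlarski's identity and their variant are then
$$\frac{\varphi_X'(t)}{\varphi_X(t)}=\frac{\partial_1\psi(0,t)}{\psi(0,t)},\qquad \frac{\varphi_1'(t)}{\varphi_1(t)}=\frac{\partial_1\psi(t,-t)}{\psi(t,-t)}-\mathrm i\mathbb E[Y_1]. \tag{3}$$

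A restriction that needs none of these extra conditions comes from placing three units on a circle. Add the first measurement of each unit to the second measurement of its predecessor, and also record one total:
$$S_1=Y_{11}+Y_{32},\quad S_2=Y_{21}+Y_{12},\quad S_3=Y_{31}+Y_{22},\quad S_0=Y_{12}+Y_{22}+Y_{32}.$$
Write $S=(S_0,S_1,S_2,S_3)$, and let $S^*=(S_0,S_2,S_1,S_3)$ be its reflection.

**Lemma 1.** *Under Assumption 1, $S$ and $S^*$ have the same distribution.*

For any $P$, the difference between the characteristic functions of $S$ and $S^*$ at $t=(q,a_1,a_2,a_3)$ is
$$H(t)=\prod_{j=1}^3\psi(a_j,q+a_{j+1})-\prod_{j=1}^3\psi(a_{j+1},q+a_j),\qquad a_4:=a_1. \tag{4}$$
Let $\|\cdot\|_\omega$ be the $L^2$ norm for the standard normal law $\omega$ on $\mathbb R^4$, and put $D(P)=\|H\|_\omega$. Thus $D(P)=0$ if and only if $S$ and $S^*$ have the same distribution.

**Lemma 2.** *Suppose that $\psi$ has no zeros. Then $D(P)=0$ if and only if $\psi(u,v)=g_0(u+v)g_1(u)g_2(v)$ for some continuous functions $g_0,g_1,g_2$.*

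The symmetry therefore captures all of (2) except the requirement that the factors be positive definite.

**The reflection test.** Form $m=\lfloor n/3\rfloor$ disjoint triples of units, and let $S^{(\ell)}$ be the vector $S$ for triple $\ell$. For $\sigma\in\{-1,1\}^m$ define
$$h_\ell(t)=e^{\mathrm it\cdot S^{(\ell)}}-e^{\mathrm it\cdot S^{(\ell)*}},\qquad \hat D(\sigma)=\Big\|\frac1m\sum_{\ell=1}^m\sigma_\ell h_\ell\Big\|_\omega .$$
This is a kernel discrepancy as in Gretton et al. (2012), with the closed form
$$\hat D(\sigma)^2=\frac2{m^2}\sum_{k,\ell}\sigma_k\sigma_\ell\Big(e^{-|S^{(k)}-S^{(\ell)}|^2/2}-e^{-|S^{(k)}-S^{(\ell)*}|^2/2}\Big).$$
Let $\hat D=\hat D(1,\dots,1)$, and let $U$ be uniform on $[0,1]$ and independent of the data. The test rejects when $\hat p\le\alpha$, where
$$\hat p=2^{-m}\big(\#\{\sigma:\hat D(\sigma)>\hat D\}+U\,\#\{\sigma:\hat D(\sigma)=\hat D\}\big).$$

**The minimum distance test.** For an integer $T\ge1$, let $I_T=\{-T,\dots,T\}^2$ and $N=(2T+1)^2$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $\ell^2(I_T)$. Write $\hat\psi$ for the empirical characteristic function and $\psi_Q$ for the characteristic function of a law $Q$. For a null hypothesis $\mathcal N\subset\mathcal K$, define
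$$M_n=\inf_{Q\in\mathcal N}\frac{n\|\hat\psi-\psi_Q\|^2-N}{\sqrt N\,\|\psi_Q\|}.$$
The test rejects when $M_n>c_\alpha:=\sqrt{12/\alpha}$.

## 3 Main Results

Fix $\alpha,\gamma\in(0,1)$. A test, possibly randomized, has *level* $\alpha$ on $\mathcal N$ if it rejects with probability at most $\alpha$ under every $P\in\mathcal N$. It is *exact*, or similar, if it rejects with probability equal to $\alpha$ under every $P\in\mathcal K$.

### 3.1 Exact Testing

**Theorem 1.** *Let $n\ge3$.*

*(i) The reflection test is exact.*

*(ii) It rejects with probability at least $1-\gamma$ under every law $P$ such that*
$$D(P)\ge\sqrt{2/m}\,\big(\alpha^{-1/2}+\gamma^{-1/2}\big).$$
*In particular, it is consistent whenever $D(P)>0$.*

*(iii) Suppose that $P$ has a density, $\psi$ has no zeros, and $D(P)=0$. Then every exact test, at every sample size, rejects with probability $\alpha$ under $P$.*

### 3.2 Exact Confidence Sets in the Errors-in-Variables Regression

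Now suppose that
$$Y_1=X+\epsilon_1,\qquad Y_2=\beta X+\epsilon_2,\qquad \beta\ne0, \tag{5}$$
where $X,\epsilon_1,\epsilon_2$ are mutually independent. Any intercept is absorbed in $\epsilon_2$. Let $\hat p_b$ be the p-value of the reflection test applied to the pairs $(bY_{j1},Y_{j2})$, with the same $U$ for every $b$. Define
$$\mathcal C_n=\{b\ne0:\hat p_b>\alpha\}.$$

**Theorem 2.** *Suppose that (5) holds.*

*(i) For every $n\ge3$ and all distributions of $X,\epsilon_1,\epsilon_2$, $\Pr[\beta\in\mathcal C_n]=1-\alpha$.*

*(ii) Suppose also that $X$ is neither normal nor constant, and that $\mathbb E|Y_1|^\delta<\infty$ for some $\delta>0$. Then, for every compact $B\subset\mathbb R\setminus\{0\}$,*
$$\sup_{b\in\mathcal C_n\cap B}|b-\beta|=O_P(n^{-1/2}),$$
*where the supremum over the empty set is zero.*

### 3.3 The Minimax Separation Rate

Let $\mathcal F=\mathcal F(s,L)$ be the set of laws with a density $f$ supported in $[-1,1]^2$ such that
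$$\|f\|_\infty\le L,\qquad \sum_{k\in\mathbb Z^2}(1+|k|^2)^s|\psi(k)|^2\le L^2 .$$
This is a Sobolev ball, and it concerns only the observable density. Throughout, $L$ exceeds a constant that depends only on $s$.

**Assumption 2.** *One of the following holds:*

*(a) $s>1/2$, and $\mathcal N$ is $\mathcal K\cap\mathcal F$ or $\mathcal K_=\cap\mathcal F$;*

*(b) $1/2<s\le2$, and $\mathcal N$ is $\mathcal K$ or $\mathcal K_=$.*

Let $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and define the separated alternatives
$$\mathcal A(\rho)=\Big\{P\in\mathcal F:\inf_{Q\in\mathcal N}\mathrm{TV}(P,Q)\ge\rho\Big\}.$$

**Theorem 3.** *The minimum distance test has level $\alpha$ on $\mathcal N$ for every $n$, $T$ and $\mathcal N\subset\mathcal K$. Suppose further that Assumption 2 holds and $\alpha+\gamma<1$. Let $\rho_n=n^{-s/(2s+1)}$ and $T=\lceil n^{1/(2s+1)}\rceil$. There are positive constants $c_*,C^*,n_0$, depending only on $(\alpha,\gamma,s,L)$, such that for $n\ge n_0$:*

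*(i) the minimum distance test has power at least $1-\gamma$ at every $P\in\mathcal A(C^*\rho_n)$;*

*(ii) every test of level $\alpha$ on $\mathcal N$ has power less than $1-\gamma$ at some $P\in\mathcal A(c_*\rho_n)$.*

### 3.4 Summary of Results and Some Remarks

Table 1 compares the two tests.

**Table 1: Comparison of the Tests**

| | Reflection test | Minimum distance test |
|---|---|---|
| Null rejection probability | equal to $\alpha$ on $\mathcal K$ | at most $\alpha$ on $\mathcal N$ |
| Alternatives detected | $D(P)\gtrsim n^{-1/2}$ | $\mathcal A(C^*\rho_n)$, under Assumption 2 |
| Optimality | detects whatever an exact test can, among densities with non-vanishing $\psi$ | minimax rate |
| Computation | sign changes in a quadratic form | nonconvex global minimization |

The tests serve different purposes. A nonsingular bivariate normal law with negative correlation lies outside $\mathcal K$, but its characteristic function factorizes. By Lemma 2 and Theorem 1(iii), no exact test can detect it. Detecting such failures of positive definiteness requires a test that is conservative somewhere on the null.

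**Remark 1 (The two identities are not sufficient).** Let $f_0$ and $\psi_0$ correspond to (1) with standard normal components. Add to $f_0$ a small multiple of $\partial_1^2\partial_2^2(\partial_1+\partial_2)^2\vartheta_0$, where $\vartheta_0\neq0$ is smooth with compact support. The result is a density. Its characteristic function $\psi$ and the gradient of $\psi$ agree with those of the normal model on the lines $u=0$, $v=0$ and $u+v=0$. Both formulas in (3) therefore return standard normal components.

Nevertheless $D(P)>0$. Otherwise equation (A.2) below would give $\partial_1\partial_2\log\psi(u,v)=\partial_1\partial_2\log\psi(0,u+v)$ near the origin. Together with the values on the axes, this would force $\psi=\psi_0$ there. That is impossible, because $\psi-\psi_0$ is a nonzero entire function.

**Remark 2 (Heteroskedasticity).** Let $Y_j=X+\tau\eta_j$, where $X,\tau,\eta_1,\eta_2$ are independent with finite fourth moments, and the $\eta_j$ have mean zero and variance one. If $D(P)=0$, differentiating (A.2) shows that the cross-cumulants of orders $(2,2)$ and $(3,1)$ are equal. Here they differ by $\operatorname{Var}(\tau^2)$. The reflection test is therefore consistent whenever $\tau^2$ is not constant.

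**Remark 3 (Other linear factor models).** Exact tests exist for every model $\mathbf Y=\sum_{r=1}^RA_rU_r$ with independent scalar factors $U_r$ and known loadings $A_r\in\mathbb R^d$, $d\ge2$. For $t\in\mathbb R^d$ and $z_r\perp A_r$,
$$\prod_{|E|\text{ even}}\psi\Big(t+\sum_{r\in E}z_r\Big)=\prod_{|E|\text{ odd}}\psi\Big(t+\sum_{r\in E}z_r\Big),$$
where $E$ ranges over subsets of $\{1,\dots,R\}$. Indeed, adding or removing $r$ changes the parity of $E$ and leaves the argument of the characteristic function of $U_r$ unchanged. Each side is the characteristic function, in $(t,z_1,\dots,z_R)$, of a known linear function of $2^{R-1}$ observations. A two-sample permutation test on disjoint blocks is therefore exact. Its power is not studied here.

## 4 A Heuristic Explanation for the Absence of Ill-Posedness

Estimation is difficult because the formulas in (3) divide by $\psi$, which is small at high frequencies. A test does not have to solve for the latent characteristic functions. It only has to eliminate them.

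Consider the three points $(a_j,q+a_{j+1})$ and the three points $(a_{j+1},q+a_j)$ in (4). The two groups have the same first coordinates, the same second coordinates and the same coordinate sums. Under (2), both products in (4) consist of the same nine factors, so they are equal without any division. A product of three values of $\psi$ is a characteristic function of three independent units. This turns the algebraic identity into an identity of distributions.

Theorem 3 follows from a count of dimensions. There are about $T^2$ empirical Fourier coefficients in $I_T$, so $n\|\hat\psi-\psi\|^2$ fluctuates by about $T$. Under (2) these coefficients depend on only about $T$ parameters, and fitting them should reduce the statistic by about $T$. A departure of size $\rho$ is then visible if $n\rho^2\gtrsim T$ and $\rho$ exceeds the truncation error $T^{-s}$. Balancing the two conditions gives $\rho_n$.

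The fluctuation and the cost of fitting have the same order, so a logarithmic loss in the second would change the rate. Counting parameters by linearization is also unreliable, because the parametrization (2) is singular where the factors vanish. The proof instead uses the fact that (2) is a cubic map. The covering numbers of its image can be bounded through dimension and degree alone.

## 5 Conclusions

The independence assumption behind Kotlarski's identity can be tested exactly in finite samples, without estimating any latent distribution. The same symmetry gives exact confidence sets for a nonzero errors-in-variables slope. Under Assumption 2, the model can be tested at the rate available for a fully specified bivariate density.

Three questions remain open. The minimax rate is not determined for $s\le1/2$, or for $s>2$ with an unrestricted null. No polynomial-time algorithm is given for the minimum distance test. Finally, the confidence set attains the parametric rate, but it is not claimed to be efficient.

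## A Proofs of the Main Results

Below, $C$ denotes a constant that may change from line to line and does not depend on $n$ or $T$.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Read unit indices modulo 3, and put $\bar X=X_1+X_2+X_3$. The triples
$$V_j=(X_{j+1},\epsilon_{j1},\epsilon_{j-1,2}),\qquad j=1,2,3,$$
use each of the nine independent latent variables once, so they are i.i.d. Moreover,
$$S_j=\bar X+(\epsilon_{j1}+\epsilon_{j-1,2}-X_{j+1}),\quad j=1,2,3,\qquad S_0=\bar X+\sum_{j=1}^3\epsilon_{j2}.$$
Both $\bar X$ and $S_0$ are symmetric functions of $(V_1,V_2,V_3)$. Exchanging $V_1$ and $V_2$ therefore turns $S$ into $S^*$. □

*Proof of Lemma 2.* If $\psi$ factorizes, the two products in (4) have the same factors, so $H=0$.

Conversely, suppose that $H=0$. Let $\lambda$ be the continuous logarithm of $\psi$ with $\lambda(0,0)=0$. Then
$$\sum_{j=1}^3\big[\lambda(a_j,q+a_{j+1})-\lambda(a_{j+1},q+a_j)\big]=0, \tag{A.1}$$
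because the left side is continuous, takes values in $2\pi\mathrm i\mathbb Z$, and vanishes at the origin. If $\lambda$ is twice continuously differentiable, differentiation in $a_1$ and $a_2$ gives
$$\partial_1\partial_2\lambda(a_1,q+a_2)=\partial_1\partial_2\lambda(a_2,q+a_1). \tag{A.2}$$
Any two points with the same coordinate sum have this form. Hence $\partial_1\partial_2\lambda(u,v)$ depends only on $u+v$. The same argument applies near the origin even if $\psi$ has zeros elsewhere, which is the version used in Remarks 1 and 2.

In general, (A.1) is linear in $\lambda$ and is preserved by translations of $\lambda$, so it holds for every mollification of $\lambda$. Therefore $(\partial_1-\partial_2)\partial_1\partial_2\lambda=0$ in the sense of distributions. Integrating this equation gives
$$\lambda(u,v)=\lambda_0(u+v)+\lambda_1(u)+\lambda_2(v)$$
for distributions $\lambda_j$ on $\mathbb R$. Take $\kappa\in C_c^\infty(\mathbb R)$ with integral one. Then
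$$\lambda_1(u)=\int\lambda(u,v)\kappa(v)\,dv-\int\lambda_0(u+v)\kappa(v)\,dv-\text{constant}. \tag{A.3}$$
The first term is continuous and the second is smooth, so $\lambda_1$ is continuous. The same holds for $\lambda_2$, and hence for $\lambda_0$. Set $g_j=e^{\lambda_j}$. □

Since $\lambda(-u,-v)=\overline{\lambda(u,v)}$, we may replace each $\lambda_j(t)$ by $(\lambda_j(t)+\overline{\lambda_j(-t)})/2$ and subtract its value at zero. Thus we may assume that $g_j(-t)=\overline{g_j(t)}$ and $g_j(0)=1$.

### A.2 Proof of Theorem 1

**Step 1: Size.** By Lemma 1, the law of $(S^{(1)},\dots,S^{(m)})$ is unchanged when any subset of the vectors is reflected. Reflecting $S^{(\ell)}$ changes the sign of $h_\ell$. Conditionally on the orbit of the data under this group, $\hat D$ is therefore distributed as a uniform draw from the $2^m$ values $\hat D(\sigma)$. It follows that $\hat p$ is uniform on $[0,1]$, as in Hoeffding (1952).

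**Step 2: Power.** The closed form in Section 2 gives $\|h_\ell\|_\omega^2\le2$. The average of $\hat D(\sigma)^2$ over $\sigma$ is thus at most $2/m$. By Markov's inequality,
$$\hat D\ge\sqrt{2/(\alpha m)}\quad\Longrightarrow\quad\hat p\le\alpha. \tag{A.4}$$
Let $\hat H=m^{-1}\sum_\ell h_\ell$. Then $\mathbb E\|\hat H-H\|_\omega^2\le2/m$. With probability at least $1-\gamma$, we therefore have $\hat D\ge D(P)-\sqrt{2/(\gamma m)}$. This proves (ii).

**Step 3: Exact tests under signed factors.** This step is an analytic continuation argument in the spirit of Linnik (1968). For real integrable functions $p_0,p_1,p_2$, each with integral one, put
$$\Phi(p)(y_1,y_2)=\int p_0(x)p_1(y_1-x)p_2(y_2-x)\,dx .$$
Let $\phi:\mathbb R^{2n}\to[0,1]$ be the rejection function of an exact test. Write $p_j=(1+c_j)p_j^+-c_jp_j^-$, with probability densities $p_j^\pm$ and $c_j\ge0$. Put $p_j^\theta=(1-\theta_j)p_j^++\theta_jp_j^-$.

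The integral $\int\phi\,\Phi(p^\theta)^{\otimes n}$ is a polynomial in $\theta\in\mathbb R^3$. It equals $\alpha$ on $[0,1]^3$, and hence everywhere. Taking $\theta_j=-c_j$ gives
$$\int\phi\,\Phi(p)^{\otimes n}=\alpha. \tag{A.5}$$

**Step 4: Approximation of $P$.** Let $\mathsf A$ be the algebra of Fourier transforms of integrable functions. Let $\mathsf A_{\rm loc}$ be the class of functions that agree near each point with an element of $\mathsf A$. We use three standard facts (Rudin 1962): smooth functions belong to $\mathsf A_{\rm loc}$; a member of $\mathsf A_{\rm loc}$ agrees on any compact set with a member of $\mathsf A$; and $\mathsf A_{\rm loc}$ is preserved by local composition with analytic functions (the Wiener–Lévy theorem).

Under the conditions of (iii), $\psi\in\mathsf A$ and so $\lambda\in\mathsf A_{\rm loc}$. On any given square, $\lambda$ is the Fourier transform of some $F\in L^1(\mathbb R^2)$. The first term of (A.3) is then locally the Fourier transform of the integrable function
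$$y_1\mapsto\int F(y_1,y_2)\Big(\int e^{\mathrm ivy_2}\kappa(v)\,dv\Big)dy_2 .$$
Hence $\lambda_1\in\mathsf A_{\rm loc}$. The same holds for $\lambda_2$, for $\lambda_0=\lambda(\cdot,0)-\lambda_1$, and therefore for each $g_j$.

Let $\nu_R(t)=(1-|t|/R)_+$, which is a characteristic function in $\mathsf A$. Each $g_j\nu_R$ is the Fourier transform of a real integrable function $p_j$ with integral one. The function $\Phi(p)$ has Fourier transform
$$\psi(u,v)\,\nu_R(u+v)\nu_R(u)\nu_R(v).$$
It is thus the density of $\mathbf Y+\mathbf Z/R$, where $\mathbf Y\sim P$ and $\mathbf Z$ is an independent vector whose law does not depend on $R$. Since $P$ has a density, this law converges to $P$ in total variation as $R\to\infty$. Taking the limit in (A.5) proves (iii). □

### A.3 Proof of Theorem 2

The pair $(\beta Y_1,Y_2)=(\beta X+\beta\epsilon_1,\beta X+\epsilon_2)$ satisfies Assumption 1. Part (i) therefore follows from Theorem 1(i).

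For (ii), we may take $\delta\le2$ and $B=\{b:1/M\le|b|\le M\}$, with $\beta$ in the interior of $B$. Let $H_b$ and $\hat H_b$ denote $H$ and $\hat H$ for the pairs $(bY_1,Y_2)$.

**Step 1: A linear lower bound on $\|H_b\|_\omega$.** Choose $r>0$ so small that $\varphi_X,\varphi_1,\varphi_2$ are within $1/100$ of one on $[-4Mr,4Mr]$. Let $\lambda_X$ be the principal logarithm of $\varphi_X$ on this interval. For $(q,a)\in[-r,r]^4$, the ratio of the two products in $H_b$ is $e^{\Lambda_b}$, where
$$\Lambda_b(q,a)=\sum_{j=1}^3\big[\lambda_X(ba_j+\beta a_{j+1}+\beta q)-\lambda_X(ba_{j+1}+\beta a_j+\beta q)\big].$$
Each product has modulus at least $1/2$, and $|\Lambda_b|\le1/2$. Hence
$$|H_b|\ge|\Lambda_b|/4\quad\text{on }[-r,r]^4. \tag{A.6}$$

The function $\lambda_X$ is not a polynomial of degree at most two on any neighborhood of zero. Otherwise $X$ would have all the moments of a normal or degenerate law, and would therefore have that law. So there is $\kappa\in C_c^\infty(-r,r)$ with $\int\lambda_X(\beta q)\kappa'''(q)\,dq\ne0$. The function
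$$g(x)=\int\lambda_X(x+\beta q)\kappa(q)\,dq$$
is then smooth on $(-3Mr,3Mr)$ and satisfies $g'''(0)\ne0$.

Put $x_j(\tau)=ba_{j+1}+\beta a_j+\tau(b-\beta)(a_j-a_{j+1})$. We have
$$\int\Lambda_b(q,a)\kappa(q)\,dq=\sum_{j=1}^3\big[g(x_j(1))-g(x_j(0))\big]=(b-\beta)\Gamma_b(a), \tag{A.7}$$
where
$$\Gamma_b(a)=\sum_{j=1}^3(a_j-a_{j+1})\int_0^1g'(x_j(\tau))\,d\tau$$
is smooth in $(a,b)$. Only the term $j=1$ involves both $a_1$ and $a_2$. Differentiating (A.7) gives
$$\partial_{a_1}\partial_{a_2}\Gamma_b(a)=b\beta(a_1-a_2)\int_0^1g'''(x_1(\tau))\,d\tau$$
for $b\ne\beta$, and by continuity for $b=\beta$. The right side is nonzero when $a$ is small and $a_1\ne a_2$.

The continuous function $b\mapsto\|\Gamma_b\|_{L^2([-r,r]^3)}$ is therefore positive on $B$, and so bounded away from zero. By (A.6), (A.7) and the Cauchy–Schwarz inequality, there is $c>0$ such that
$$\|H_b\|_\omega\ge c|b-\beta|\quad\text{for all }b\in B. \tag{A.8}$$

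**Step 2: Uniform control of the sampling error.** Fix $t$. Let $h_b(t)$ be the summand of $\hat H_b(t)$ for the first triple, and let $W=|Y_{11}|+|Y_{21}|+|Y_{31}|$. Then $|h_b(t)|\le2$ and
$$|h_b(t)-h_{b'}(t)|\le C\big(|t|\,|b-b'|\,W\big)^{\delta/2}.$$
Since $\mathbb EW^\delta<\infty$, the real and imaginary parts of $\{h_b(t):b\in B\}$ have $L^2$ bracketing numbers at most $C(1+|t|)\eta^{-2/\delta}$ at scales $\eta\le2$. The bracketing maximal inequality (van der Vaart 1998, Corollary 19.35) gives
$$\mathbb E\sup_{b\in B}\sqrt m\,|\hat H_b(t)-H_b(t)|\le C\sqrt{\log(2+|t|)}.$$
Replacing one triple changes this supremum by at most $4/\sqrt m$. Its variance is therefore bounded, by the Efron–Stein inequality. Integrating its second moment against $\omega$ yields
$$\mathbb E\sup_{b\in B}\|\hat H_b-H_b\|_\omega^2\le C/m .$$

**Step 3: Conclusion.** For every $b\in\mathcal C_n\cap B$, (A.4) and (A.8) give
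$$c|b-\beta|\le\sqrt{2/(\alpha m)}+\sup_{b'\in B}\|\hat H_{b'}-H_{b'}\|_\omega=O_P(n^{-1/2}).\qquad\square$$

### A.4 Proof of Theorem 3

Write $e(y)=(e^{\mathrm ik\cdot y})_{k\in I_T}$, $\xi=\hat\psi-\psi$ and $J=n\|\xi\|^2$. Since $I_T=-I_T$, inner products between characteristic functions restricted to $I_T$ are real.

**Lemma 3.** *For every law $P$, $\mathbb EJ=N-\|\psi\|^2$ and $\operatorname{Var}(J)\le12N\|\psi\|^2$.*

*Proof.* Put $Z_j=e(\mathbf Y_j)-\psi$. Then
$$J=\frac1n\sum_j\|Z_j\|^2+\frac2n\sum_{i<j}\langle Z_i,Z_j\rangle,$$
and the summands are uncorrelated. The identity $\|Z_j\|^2=N-2\langle e(\mathbf Y_j),\psi\rangle+\|\psi\|^2$ gives the mean. It also bounds the variance of the first term by $4N\|\psi\|^2$.

The second term has variance at most $2\mathbb E\langle Z_1,Z_2\rangle^2$. Centering in each argument is an orthogonal projection, so this is at most $2\mathbb E\langle e(\mathbf Y_1),e(\mathbf Y_2)\rangle^2$. Split each coordinate range of $I_T$ into $\{-T,\dots,-1\}$ and $\{0,\dots,T\}$. This gives four rectangles $G$, each with $G-G\subset I_T$. Therefore
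$$\mathbb E\Big|\sum_{k\in I_T}e^{\mathrm ik\cdot(\mathbf Y_1-\mathbf Y_2)}\Big|^2\le4\sum_G\sum_{k,l\in G}|\psi(k-l)|^2\le4N\|\psi\|^2.\qquad\square$$

The next lemma uses a classical volume argument for complex varieties, of the kind in Gromov (2003).

**Lemma 4.** *Let $F:\mathbb C^p\to\mathbb C^d$ be a polynomial map of degree at most three. Any $\eta$-separated subset of $F(\mathbb C^p)\cap\{|z|\le R\}$ has at most $3^p(1+2R/\eta)^{2p}$ points.*

*Proof.* The Zariski closure $V$ of the image is irreducible, of some dimension $k\le p$. The case $k=0$ is trivial.

A generic affine subspace of codimension $k$ meets $V$ in $\deg V$ points, all in the image of $F$. Its preimage is defined by $k$ equations of degree at most three. By Bézout's inequality (Fulton 1998, Example 8.3.1), the preimage has at most $3^k$ irreducible components. Each component is mapped to a single point, so $\deg V\le3^p$.

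Let $v_k$ be the volume of the unit ball of $\mathbb C^k$. The ratio
$$\operatorname{vol}_{2k}\big(V\cap\{w:|w-z|<r\}\big)\big/\big(v_kr^{2k}\big)$$
is at most $\deg V$ for all $z$ and $r$, and is at least one when $z\in V$. These are the standard volume bounds for complex algebraic sets, the lower one being Lelong's inequality (see Chirka 1989).

The open balls of radius $\eta/2$ about the points of a separated set are disjoint and lie in the ball of radius $R+\eta/2$. Comparing the volumes of their intersections with $V$ proves the lemma. □

**Lemma 5.** *Suppose that $P\in\mathcal F$ and $N\log N\le n$. Then, with $0/0=0$,*
$$\mathbb E\sup_{Q\in\mathcal K}\frac{|\langle\xi,\psi-\psi_Q\rangle|}{\|\psi-\psi_Q\|}\le C\sqrt{T/n},$$
*where $C$ depends only on $L$.*

*Proof.* For $d\in\mathbb C^{I_T}$, define
$$|d|_n^2=\frac1n\sum_j|\langle d,e(\mathbf Y_j)\rangle|^2,\qquad R_n=\sup_{\|d\|\le1}|d|_n .$$
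Let $\mathcal D$ consist of zero and the vectors $(\psi-\psi_Q)/\|\psi-\psi_Q\|$, $Q\in\mathcal K$. By (2), $\mathcal D$ lies in the image of the cubic map
$$(z,g_0,g_1,g_2)\mapsto\big(z\psi(k)-g_0(k_1+k_2)g_1(k_1)g_2(k_2)\big)_{k\in I_T},$$
which has $p=8T+4$ complex arguments. Compose this map with the linear map $d\mapsto n^{-1/2}(\langle d,e(\mathbf Y_j)\rangle)_{j\le n}$. Lemma 4 shows that the covering number of $\mathcal D$ in $|\cdot|_n$ at scale $\eta$ is at most $3^p(1+2R_n/\eta)^{2p}$.

Symmetrization and Dudley's entropy bound (van der Vaart and Wellner 1996, Lemma 2.3.1 and Corollary 2.2.8) now give
$$\mathbb E\sup_{d\in\mathcal D}|\langle\xi,d\rangle|\le\frac C{\sqrt n}\,\mathbb E\int_0^{R_n}\sqrt{p\log3+2p\log(1+2R_n/\eta)}\,d\eta\le C\sqrt{T/n}\;\mathbb ER_n .$$

Finally, $R_n^2$ is the largest eigenvalue of $n^{-1}\sum_je(\mathbf Y_j)e(\mathbf Y_j)^*$. The summands are independent and positive semidefinite, each of norm $N/n$. By Parseval's identity, the expectation of their sum has norm at most $4\pi^2L$. The matrix Chernoff inequality (Tropp 2015, Theorem 5.1.1) gives
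$$\mathbb ER_n^2\le8\pi^2L+(N/n)\log N\le C.\qquad\square$$

*Proof of Theorem 3.*

**Step 1: Level.** If $P\in\mathcal N$, then $M_n\le(J-N)/(\sqrt N\|\psi\|)$. Lemma 3 and Chebyshev's inequality give $\Pr[M_n>c_\alpha]\le12/c_\alpha^2=\alpha$.

**Step 2: Power at low frequencies.** Let $P\in\mathcal F$ and $\Delta_Q=\|\psi-\psi_Q\|$. We have $\|\psi\|\le L$. Because $s>1/2$, we also have $N\log N\le n$ for large $n$. By Lemmas 3 and 5, with probability at least $1-\gamma$,
$$J\ge N-CT,\qquad |\langle\xi,\psi-\psi_Q\rangle|\le C\sqrt{T/n}\,\Delta_Q\quad\text{for all }Q\in\mathcal K .$$
On this event, using $\|\psi_Q\|\le L+\Delta_Q$ and $T\le n$,
$$n\|\hat\psi-\psi_Q\|^2-N-2c_\alpha\sqrt N\|\psi_Q\|\ \ge\ n\Delta_Q^2-C\sqrt{nT}\,\Delta_Q-CT .$$
Hence there is $C_1$ such that $M_n\ge2c_\alpha$ on this event whenever
$$\inf_{Q\in\mathcal N}\Delta_Q\ge C_1\sqrt{T/n}. \tag{A.9}$$

**Step 3: From low frequencies to total variation.** We show that, for every $Q\in\mathcal N$,
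$$\inf_{Q'\in\mathcal N}\mathrm{TV}(P,Q')\le C(\Delta_Q+T^{-s}). \tag{A.10}$$
Both $T^{-s}$ and $\sqrt{T/n}$ are of order $\rho_n$. Thus (A.10) implies (A.9) for $P\in\mathcal A(C^*\rho_n)$ when $C^*$ is large, and this proves (i).

By Parseval's identity and the Cauchy–Schwarz inequality, the total variation distance between two laws on $(-\pi,\pi]^2$ is at most the $\ell^2(\mathbb Z^2)$ distance between their characteristic functions. Under Assumption 2(a), this distance for $P$ and $Q$ is at most $\Delta_Q+2LT^{-s}$. So we can take $Q'=Q$.

Under Assumption 2(b), $Q$ may be singular and may have unbounded support. Let $\nu$ be the characteristic function of the density proportional to $(\sin(x/4)/x)^4$. It vanishes outside $[-1,1]$ and satisfies $|1-\nu(t)|\le C\min(1,t^2)$. Add independent variables with characteristic function $\nu(\cdot/T)$ to the three latent variables of $Q$. Call the resulting variables $\tilde X,\tilde\epsilon_1,\tilde\epsilon_2$, and put $\tilde Y_j=\tilde X+\tilde\epsilon_j$.

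The characteristic function of $(\tilde Y_1,\tilde Y_2)$ is $\psi_Q\mu_T$, where
$$\mu_T(u,v)=\nu((u+v)/T)\,\nu(u/T)\,\nu(v/T).$$
On $\mathbb Z^2$, $\mu_T$ vanishes outside $I_T$. Since $s\le2$, it also satisfies $|1-\mu_T(k)|\le C(|k|/T)^s$. Therefore
$$\|\psi-\psi_Q\mu_T\|_{\ell^2(\mathbb Z^2)}\le\Delta_Q+CLT^{-s}=:\eta .$$
Let $[x]$ be the representative of $x$ modulo $2\pi$ in $(-\pi,\pi]$. The law of $([\tilde Y_1],[\tilde Y_2])$ is within $\eta$ of $P$ in total variation. In particular, it gives mass at least $1-\eta$ to $[-1,1]^2$.

By Fubini's theorem, there is $x_0$ such that the variables $\epsilon_j'=[x_0+\tilde\epsilon_j]$ both lie in $[-1,1]$ with probability at least $1-\eta$. Put $X'=[\tilde X-x_0]$. With probability at least $1-2\eta$, both numbers $[\tilde Y_j]-\epsilon_j'$ lie in $[-2,2]$. They are congruent to $X'$ modulo $2\pi$, and so on this event they equal $X'$.

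The law $Q'$ of $(X'+\epsilon_1',X'+\epsilon_2')$ therefore satisfies $\mathrm{TV}(P,Q')\le3\eta$. The construction preserves independence and any equality of the error laws, so $Q'\in\mathcal N$. This proves (A.10).

**Step 4: Alternatives that cannot be distinguished from the null.** We use the random-sign construction of Ingster (1987). Let $X,\epsilon_1,\epsilon_2$ have a common smooth density that is positive exactly on $(-1/2,1/2)$. Let $P_0$ and $f_0$ be the resulting law and density. Then $f_0$ is smooth, supported in $[-1,1]^2$, and bounded away from zero on $[0,1/4]^2$. The lower bound on $L$ is chosen so that $P_0\in\mathcal F(s,L/2)$. In particular, $P_0\in\mathcal N$.

Fix a nonzero $\vartheta\in C_c^\infty((0,1)^2)$ with $\int\vartheta=0$ and $|\vartheta|\le1$. For $i\in\{0,\dots,T-1\}^2$, put $\vartheta_i(y)=\vartheta(4Ty-i)$. For independent uniform signs $\sigma_i$, let $P_\sigma$ have density
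$$f_\sigma=f_0+cT^{-s}\sum_i\sigma_i\vartheta_i .$$
The $\vartheta_i$ have disjoint supports. For each integer $r\ge0$, the perturbation therefore has Sobolev norm of order $r$ at most $C_rcT^{r-s}$. By interpolation its norm of order $s$ is at most $Cc$. Thus $f_\sigma\ge0$ and $P_\sigma\in\mathcal F$ when $c$ is small.

Put $w_i=c^2T^{-2s}\int\vartheta_i^2/f_0$, so that $w_i\le Cc^2T^{-2s-2}$. With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2\big(\mathbb E_\sigma P_\sigma^n,P_0^n\big)=\mathbb E\Big(1+\sum_i\sigma_i\sigma_i'w_i\Big)^n\le\exp\Big(\frac{n^2}2\sum_iw_i^2\Big)\le e^{Cc^4}.$$
Fix $c$ small enough that every test of level $\alpha$ at $P_0$ has average power over $\sigma$ at most $(\alpha+1-\gamma)/2$. This number is less than $1-\gamma$.

**Step 5: Most of these alternatives are far from all of $\mathcal K$.** For a law $Q$, put $v(Q)=(\int\vartheta_i\,dQ)_i$, where each $\vartheta_i$ is now extended with period $2\pi$ in both coordinates. The supports are still disjoint, so
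$$\|v(Q)-v(Q')\|_1\le2\,\mathrm{TV}(Q,Q').$$
Moreover,
$$v_i(P_\sigma)=v_i(P_0)+\zeta\sigma_i,\qquad \zeta=cT^{-s-2}\|\vartheta\|_2^2/16 .$$

The Fourier coefficients of $\vartheta_i$ are bounded by $C_rT^{-2}(1+|k|/T)^{-r}$ for every $r$. Their absolute sum is therefore bounded, and their absolute sum over $|k|>T^{3/2}$ decays faster than any power of $T$. By (2), for $Q\in\mathcal K$ the vector $v(Q)$ is determined, up to this error, by $O(T^{3/2})$ values of the latent characteristic functions. Round those values to accuracy $T^{-s-4}$. For large $T$, this covers $\{v(Q):Q\in\mathcal K\}$ by at most $\exp(CT^{3/2}\log T)$ balls of radius $T^{-s-3}$ in the maximum norm.

Suppose that $\mathrm{TV}(P_\sigma,Q)\le\zeta T^2/16$ for some $Q\in\mathcal K$. For large $T$, one of the centers $z$ then satisfies
$$\|v(P_\sigma)-z\|_1\le\zeta T^2/8+T^{-s-1}\le\zeta T^2/4 .$$
Take the signs of the coordinates of $z-v(P_0)$, counting zero as positive. Each disagreement with $\sigma$ contributes at least $\zeta$ to the left side, so there are at most $T^2/4$ disagreements. For a fixed $z$, Hoeffding's inequality bounds the probability of this event by $e^{-T^2/8}$.

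A union bound over the centers shows that, with probability tending to one over $\sigma$,
$$\inf_{Q\in\mathcal K}\mathrm{TV}(P_\sigma,Q)\ge\zeta T^2/16\ge c_*\rho_n .$$
For these $\sigma$, $P_\sigma\in\mathcal A(c_*\rho_n)$. By Step 4, the average power over them of any test of level $\alpha$ is less than $1-\gamma$ once $n$ is large. This proves (ii). □
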